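# How Many Sensors Does the Background Cost? Ranking-Based Allocation for Partially Observable Exponential-Family Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sensors a latent background costs in partially observable change detection. The natural parameters of $p$ exponential-family streams are the sum of a $k$-dimensional Gaussian background and a possible change. The best $m$ streams to read maximize a Kullback–Leibler divergence between mixtures, which is not additive and usually has no closed form. We first bound this divergence on both sides, for changes of any size, by the cost of masking the change with a shift of the background. We then rank the streams at a least favorable shift and show that the top $n$ carry at least a fraction $\min\{1,(n-k)/m\}$ of the information in the best $m$. This holds as stated for Gaussian data. For Poisson and binomial data it holds up to a factor that depends only on $k$ and the background amplitude. Improving the fraction is NP-hard in all three families. Under an unrestricted background, Poisson and binomial data admit no constant fraction unless P = NP. Finally, for Gaussian data and an unknown change, the best fixed random allocation guarantees exactly $(m-k)/(p-k)$ of the full information.

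**Keywords:** sequential change detection • partially observable data • exponential family • sensor selection • transport inequality • hardness of approximation

## 1. Introduction

In partially observable sequential change detection (POSCD), a process has $p$ variables, only $m$ of which can be read at each time point. The aim is to choose them so that a change is detected quickly at a given false alarm rate. Guo et al. (2024) model such data by a composite decomposition for exponential families. The natural parameter is the sum of a low-dimensional random background and a persistent anomaly.

Their Remark 1 describes two ways to allocate sensors. A nonlinear reward requires an evaluation of all $\binom pm$ subsets. A likelihood ratio with the background fixed at its mean is additive, so it suffices to rank the variables. Their Theorem 2 indicates that this ranking favors the variables most affected by the change.

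However, the background is redrawn at every time point and can imitate the change on the affected variables. An unaffected variable can therefore be valuable, because it reveals the background, and yet its score is zero. Section 5 shows that the ranking may retain only a fraction $O(1/m)$ of the attainable information. This suggests a question: **how many additional sensors does a ranking need in order to match enumeration?**

The answer is one sensor per background dimension, provided that the ranking is done at a suitably shifted background. No polynomial-time method can manage with substantially fewer unless P = NP. For Gaussian data, this identifies $1-k/m$ as the best approximation ratio achievable with no additional sensors. For Poisson and binomial data, the same answer holds up to a factor that tends to one with the background amplitude. Some dependence on the amplitude is unavoidable for these two families.

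Section 2 reviews related work. Section 3 sets out the model and the masking cost. Section 4 gives the allocation procedures and their theoretical properties. Section 5 presents examples, and Section 6 concludes. The proofs are in Appendices A–D.

## 2. Literature Review

### 2.1. Partially Observable Sequential Change Detection

Liu et al. (2015) allocate sensors by ranking local statistics. Zhang and Hoi (2019) treat correlated Gaussian variables as a combinatorial bandit, and Guo et al. (2024) use Thompson sampling for exponential families. Halme and Koivunen (2026) give a recent survey.

Following Chernoff (1959), Veeravalli et al. (2024) attain the first-order optimal delay by choosing the action with the largest Kullback–Leibler divergence. In POSCD, that step is a maximization over $\binom pm$ actions. We study this maximization.

### 2.2. Sensor Selection with Correlated Noise

For a general Gaussian covariance, Bajović et al. (2011) prove that exact maximization is NP-hard. Coutino et al. (2018) develop greedy methods based on submodular surrogates.

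The closest positive result is that of Askari et al. (2022), who round convex relaxations of low-rank sparse programs. Applied to the Gaussian case of our problem, their Theorem 2.1 shows that $m+k+3$ efficiently chosen variables match the best $m$. Our rounding step uses the same vertex argument. Our max–min criterion is a penalized form of the discrimination criteria of Atkinson and Fedorov (1975) and López-Fidalgo et al. (2007).

To our knowledge, neither a matching hardness result nor a guarantee for the mixture divergence of count data was known.

### 2.3. Information in Mixed Models

At one time point, the composite decomposition is a generalized linear mixed model. Designs for such models usually rely on approximations to the Fisher information (Waite and Woods 2015). Doumbouya et al. (2026) use logarithmic Sobolev inequalities to bound a different criterion, the expected information gain. We need multiplicative bounds on a divergence at finite changes. We obtain them from a transport inequality of Bobkov and Ledoux (2000), in the form stated by Cordero-Erausquin (2017).

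## 3. General Framework

Throughout, $[p]=\{1,\dots,p\}$, $|\cdot|$ is the Euclidean norm or the size of a set, and a prime on a vector or matrix denotes transposition.

### 3.1. Composite Decomposition

Given $\theta_t$, the variables $X_{it}$ are independent, with densities $\exp\{x\eta_{it}-b_i(\eta_{it})\}$ relative to fixed measures. The natural parameters are

$$\eta_{it}=c_i+\beta_i'\theta_t+\delta_i\mathbb I(t>\tau),\qquad \theta_t\overset{iid}{\sim}N(0,I_k). \tag{1}$$

The model of Guo et al. (2024) has $k=k_b$, $c=\mathbf B_b\boldsymbol\theta_0$ and $\delta=\mathbf B_a\boldsymbol\xi$, with $\beta_i'$ the rows of $\mathbf B_b\boldsymbol\Sigma_0^{1/2}$. Scale parameters are absorbed into $b_i$. We allow any baseline $c$, which amounts to one more normal basis with a constant coefficient. The *background amplitude* is $\sigma=\max_i|\beta_i|$.

We assume that $b_i''>0$ and $|b_i'''|\le Mb_i''$ on $\mathbb R$, the self-concordance condition of Bach (2010). Our three main families have $b_i=N_ib$:

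| Family | $b(s)$ | Weight $N_i$ | $M$ |
|---|---|---|---|
| Gaussian | $s^2/2$ | precision | 0 |
| Poisson | $e^s$ | exposure | 1 |
| Binomial | $\log(1+e^s)$ | number of trials | 1 |

### 3.2. Information as the Reward

For $Z\subseteq[p]$, let $P_{\delta,Z}$ be the postchange law of $X_Z$ with the background integrated out. Define

$$I(Z)=KL(P_{\delta,Z}\|P_{0,Z}),\qquad I_m^*=\max_{|Z|=m}I(Z).$$

Consider any scheme that reads $m$ variables at a time and has average run length $ARL\ge\gamma$. As $\gamma\to\infty$, its worst-case delay in Lorden's sense is at least

$$(1-o(1))\log\gamma/I_m^*. \tag{2}$$

This is Theorem 1 of Veeravalli et al. (2024), whose moment condition we check in Appendix B. Thus, losing a factor in $I$ means losing the same factor in first-order delay.

### 3.3. Masking Cost

Let $d_i(s,t)=b_i(t)-b_i(s)-b_i'(s)(t-s)$, the divergence of the law with natural parameter $s$ from the law with natural parameter $t$. The cost of explaining the change by moving the background from $\theta$ to $\theta+u$ is

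$$C_Z(\theta,u)=\tfrac12|u|^2+\sum_{i\in Z}d_i\big(c_i+\beta_i'\theta+\delta_i,\ c_i+\beta_i'(\theta+u)\big).$$

At the mean background, put

$$f_i(u)=d_i(c_i+\delta_i,\ c_i+\beta_i'u),\qquad V(Z)=\min_u\Big\{\tfrac12|u|^2+\sum_{i\in Z}f_i(u)\Big\}.$$

Each $f_i$ is explicit, nonnegative and convex. Once the change has been learned, $f_i(0)$ is the mean of the score $\Lambda_i^{SLRT}$ that Guo et al. (2024) rank.

## 4. Specific Implementation Procedure

### 4.1. Ranking at the Least Favorable Shift

We keep the score $f_i$ and change the point at which it is evaluated. Let $n$ be the number of variables actually read, where $k<n\le p$. The budget $m$ serves as the benchmark.

**Algorithm 1** (Shifted Ranking)

Input: a change $\delta$ and a budget $n$. Set $s=n-k$ and $\mathcal W=\{w\in[0,1]^p:\sum_iw_i=s\}$.

1. Find the minimizer $u^*$ of the strongly convex function
$$\Phi(u)=\tfrac12|u|^2+\text{the sum of the }s\text{ largest values }f_i(u).$$
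2. Find an optimal vertex $w^*$ of the linear program
$$\max\Big\{\sum_iw_if_i(u^*):\ w\in\mathcal W,\ \ u^*+\sum_iw_i\nabla f_i(u^*)=0\Big\}.$$
3. Rank the variables by $f_i(u^*)$, breaking ties in favor of those with $w_i^*>0$. Return the top $n$ as $\hat Z(\delta)$.

Step 2 only breaks ties. This matters because minimizing $\Phi$ tends to equalize the scores near the cutoff.

### 4.2. Thompson Sampling for an Unknown Change

Suppose that $\delta$ belongs to a known finite set $\Xi$ of nonzero vectors. The following standard construction, similar to that of Veeravalli et al. (2024), turns Algorithm 1 into a detection scheme. Its likelihoods integrate out the background.

**Algorithm 2** (Detection with Shifted Ranking)

Set $W=0$ and divide time into blocks of length $\ell$. In each block:

1. For $\lceil\sqrt\ell\rceil$ time points, cycle through a fixed list of $n$-subsets that covers $[p]$.
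2. Draw $\delta^\star$ from the posterior on $\Xi$ given these readings, under a uniform prior.
3. Read $\hat Z(\delta^\star)$ for the rest of the block. Let $Y$ be the log-likelihood ratio of $\delta^\star$ against $0$ for these new readings.
4. Replace $W$ by $\max(W,0)+Y$, and raise an alarm if $W\ge\log\gamma$.

### 4.3. Theoretical Properties

Define

$$\kappa_-=e^{M\sigma\sqrt{2\log(2k+2)}},\qquad \kappa_+=e^{M\sigma+M^2\sigma^2/2},\qquad \kappa=\kappa_-\kappa_+.$$

**Theorem 1.** *For every change $\delta$ and every set $Z$, with $\theta\sim N(0,I_k)$,*

$$\mathbb E\min_uC_Z(\theta,u)\ \le\ I(Z)\ \le\ \min_u\mathbb E\,C_Z(\theta,u). \tag{3}$$

*Moreover,*

$$V(Z)/\kappa_-\le I(Z)\le\kappa_+V(Z). \tag{4}$$

The information therefore lies between the cost of masking the change with knowledge of the current background and the cost of doing so without it. The factor $\kappa$ does not depend on $p$, $|Z|$, the count levels or the size of the change. It equals one for Gaussian data and is $k^{o(1)}$ for fixed $\sigma$.

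**Theorem 2.** *For every $\delta$ and $m$, Algorithm 1 satisfies*

$$I(\hat Z)\ \ge\ \frac1\kappa\min\Big\{1,\frac{n-k}{m}\Big\}\,I_m^*.$$

*For Gaussian data with rational parameters, a set attaining $1-\epsilon$ times this bound can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

**Corollary 1.** *Algorithm 2 has $ARL\ge\gamma$. If $\ell\to\infty$ sufficiently slowly as $\gamma\to\infty$, then its worst-case delay under each $\delta\in\Xi$ is at most*

$$(1+o(1))\,\kappa\max\Big\{1,\frac m{n-k}\Big\}\frac{\log\gamma}{I_m^*}.$$

By (2), ranking with $m+k$ Gaussian sensors is, to first order, at least as fast as any scheme with $m$ sensors.

The next two theorems show that the losses in Theorem 2 cannot be removed. Inputs are rational numbers and integer weights, written in binary.

**Theorem 3.** *Fix the Gaussian, Poisson or binomial family, and rationals $\alpha,\epsilon,\bar\sigma>0$ and $\nu\ge1$. Consider instances with $k=\alpha m$, $n=\nu m$ and $\sigma\le\bar\sigma$. Unless P = NP, no polynomial-time algorithm always returns a set $Z$ with $|Z|\le n$ and*

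*(a) $I(Z)\ge\big(\frac{n-k}m+\epsilon\big)I_m^*$, when $n>k$;*

*(b) $I(Z)\ge2^{-p}I_m^*$, when $n\le k$.*

Because $\kappa\le e^{3\bar\sigma}$ on the instances used in the proof, the fraction $(n-k)/m$ is sharp in all three families. There is also a jump at a single sensor. With $k$ sensors even an exponentially small fraction is hard to obtain, whereas $k+1$ sensors guarantee $1/(\kappa m)$.

**Theorem 4.** *Fix the Poisson or binomial family, an integer $\nu\ge1$ and $\epsilon>0$. Consider instances with $k\le\epsilon m$ and unrestricted $\sigma$. Unless P = NP, no polynomial-time algorithm always returns a set $Z$ with $|Z|\le\nu m$ and $I(Z)\ge\epsilon I_m^*$.*

In the same range, Gaussian data allow the fraction $1-\epsilon$ with no additional sensors. The families differ because the precision of a count depends on the background. Different values of the background can call for entirely different reference sensors.

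Our last result concerns allocation before anything is known about the change. Guo et al. (2024, Theorem 1) describe their in-control allocation as random. Define the *efficiency* of a distribution on $m$-subsets as $\inf_{\delta\ne0}\mathbb E_ZI(Z)/I([p])$. Without a background, the best efficiency is $m/p$.

**Theorem 5.** *Let $k<m\le p$.*

*(a) Uniform sampling has efficiency at least $\kappa^{-1}\binom m{k+1}/\binom p{k+1}$.*

*(b) For Gaussian data, let $B$ have rows $\sqrt{N_i}\,\beta_i'$ and let $\Sigma=I_p+BB'$. Sampling $Z$ with probability proportional to $\det\Sigma_{ZZ}$ has efficiency at least $(m-k)/(p-k)$.*

*(c) In the worst case over Gaussian models, uniform sampling does no better than (a), and no distribution does better than (b).*

The background again costs $k$ sensors, and this time the cost is statistical.

## 5. Examples

**A common background.** Take any of the three families, with $k=1$, $p=2m$, $m$ even, $N_i=1$, $c_i=0$ and $\beta_i=\sigma>0$. Let half of the variables shift by $\xi\ne0$. Ranking by $f_i(0)$ selects exactly this half. Taking $u=\xi/\sigma$ in (3) bounds its information by $\xi^2/(2\sigma^2)$ for every $m$.

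By (4), a set divided equally between the two halves has information at least

$$\frac m{2\kappa_-}\min_y\{d(\xi,y)+d(0,y)\}.$$

The unshifted ranking therefore retains a fraction $O(1/m)$ of $I_m^*$. With the same budget, Algorithm 1 retains at least $(1-1/m)/\kappa$.

**Sizes from applications.** The solar flare model of Guo et al. (2024) is Gaussian, with $p=67{,}744$, $k=20$ and $m=400$. For any given change, Algorithm 1 obtains at least 95% of the information in the best 400 pixels, and it matches them with 420 pixels. For Poisson or binomial data with $k=2$ and $\sigma=0.1$, we have $\kappa<1.35$.

## 6. Conclusion

This paper shows that ranking can replace enumeration under the composite decomposition, at a price of one sensor per background dimension. The price is sharp for Gaussian data, and for Poisson and binomial data as $\kappa\to1$.

We have not determined the best factor for count data at a fixed positive amplitude. Theorem 4 uses very large loadings and shows only that the factor cannot stay bounded. The delay guarantee is first order and assumes finitely many candidate changes.

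## Appendix A. Proof of Theorem 1

Self-concordance gives $e^{-M|y|}\le b_i''(s+y)/b_i''(s)\le e^{M|y|}$. Hence $b_i$, $b_i'$ and $b_i''$ grow at most exponentially, and all the integrals below are finite. Taylor's formula gives

$$d_i(s,s+r)=r^2\int_0^1(1-x)\,b_i''(s+xr)\,dx, \tag{5}$$

and therefore

$$e^{-M|y|}d_i(s,t)\le d_i(s+y,t+y)\le e^{M|y|}d_i(s,t). \tag{6}$$

**Upper bound in (3).** Fix $u$ and compare two laws of $(\theta,X_Z)$. Under the first, $\theta\sim N(0,I_k)$ and the natural parameters are $c_i+\beta_i'\theta+\delta_i$. Under the second, $\theta\sim N(-u,I_k)$ and they are $c_i+\beta_i'(\theta+u)$.

The marginals of $X_Z$ are $P_{\delta,Z}$ and $P_{0,Z}$. By the chain rule, the joint divergence is $\mathbb EC_Z(\theta,u)$. Marginalization cannot increase it.

**Lower bound in (3).** We use Proposition 1 of Cordero-Erausquin (2017). Let $h$ be locally Lipschitz with $\int(1+|\theta|^2+|\nabla h|^2)e^{-h}<\infty$, and let $\mu_1\propto e^{-h}$. Then, for every absolutely continuous probability measure $\mu_0$,

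$$\inf\ \mathbb E\big[h(\tilde\theta)-h(\theta)-\nabla h(\theta)'(\tilde\theta-\theta)\big]\le KL(\mu_0\|\mu_1), \tag{7}$$

where the infimum is over couplings of $\theta\sim\mu_1$ and $\tilde\theta\sim\mu_0$.

Fix an observation $x$. Write $s_i(\theta)=c_i+\beta_i'\theta+\delta_i$ and

$$h(\theta)=\tfrac12|\theta|^2+\sum_{i\in Z}\{b_i(s_i(\theta))-x_is_i(\theta)\}.$$

Let $h_0$ be the same function with $\delta=0$, and let $\mu_0\propto e^{-h_0}$. Both functions are strongly convex with gradients of at most exponential growth, so (7) applies. The measure $\mu_1$ is the postchange posterior of $\theta$.

The log-likelihood ratio is $\Lambda(x)=\log\int e^{-h}-\log\int e^{-h_0}$, and

$$KL(\mu_0\|\mu_1)=\Lambda(x)+\int(h-h_0)\,d\mu_0. \tag{8}$$

Put $\Gamma(x,\theta)=\sum_{i\in Z}\delta_i\{x_i-b_i'(s_i(\theta))\}$. Direct expansion gives

$$h_0(\theta+u)=h(\theta)+\nabla h(\theta)'u+\Gamma(x,\theta)+C_Z(\theta,u).$$

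The integrand in (7) is therefore at least

$$(h-h_0)(\tilde\theta)+\Gamma(x,\theta)+\min_uC_Z(\theta,u),$$

whose expectation is the same under every coupling. Combining (7) and (8) yields

$$\Lambda(x)\ge\mathbb E\big[\Gamma(x,\theta)+\min_uC_Z(\theta,u)\ \big|\ X_Z=x\big].$$

Now integrate over $P_{\delta,Z}$. The term $\Gamma$ has mean zero because $\mathbb E[X_i\mid\theta]=b_i'(s_i(\theta))$. This proves (3).

**Proof of (4).** For a standard normal $g$ and $a\ge0$, we have $\mathbb Ee^{a|g|}\le(1+a)e^{a^2/2}$. By (6), $\mathbb EC_Z(\theta,u)\le\kappa_+C_Z(0,u)$, which gives the upper bound.

For the lower bound, we split $V(Z)$ into pieces involving at most $k+1$ variables each. Put $f_0(u)=|u|^2/2$, and let $u^\circ$ attain $V(Z)$. The cone

$$\Big\{w\in[0,\infty)^{Z\cup\{0\}}:\ \sum_iw_i\nabla f_i(u^\circ)=0\Big\}$$

contains the all-ones vector. It is cut out of the orthant by $k$ equations, so each extreme ray has at most $k+1$ nonzero coordinates. Write $\mathbf 1=\sum_lw^l$ with each $w^l$ on an extreme ray, and let $S_l=\{i\in Z:w_i^l>0\}$.

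The convex function $\sum_iw_i^lf_i$ has zero gradient at $u^\circ$. Its minimum $V_l\ge0$ is thus attained there, and

$$\sum_lV_l=V(Z). \tag{9}$$

By (6), for every $u$,

$$C_Z(\theta,u)\ge\sum_le^{-M\max_{i\in S_l}|\beta_i'\theta|}\sum_iw_i^lf_i(u)\ge\sum_le^{-M\max_{i\in S_l}|\beta_i'\theta|}\,V_l,$$

where an empty maximum is zero. Each maximum has mean at most $\sigma\sqrt{2\log(2k+2)}$. Jensen's inequality, (9) and (3) complete the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $F(u,w)=|u|^2/2+\sum_{i=1}^pw_if_i(u)$, so that $\Phi=\max_{w\in\mathcal W}F(\cdot,w)$. Since $0\in\partial\Phi(u^*)$, some maximizer $w$ of $F(u^*,\cdot)$ over $\mathcal W$ satisfies $\nabla_uF(u^*,w)=0$. Hence the linear program is feasible, $w^*$ also maximizes $F(u^*,\cdot)$ over $\mathcal W$, and

$$\min_uF(u,w^*)=F(u^*,w^*)=\Phi(u^*).$$

The program has $k+1$ equality constraints, so $w^*$ has at most $k+1$ fractional coordinates. If there are any, they sum to a positive integer, and at most $s-1$ coordinates equal one. In either case, the support of $w^*$ has size at most $s+k=n$.

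Optimality over $\mathcal W$ implies $f_i(u^*)\ge f_j(u^*)$ whenever $w_i^*>0=w_j^*$. The support is therefore an initial segment of the ranking, and $\hat Z$ contains it. For every $Z$ with $|Z|=m$,

$$V(\hat Z)\ge\Phi(u^*)\ge\tfrac12|u^*|^2+\min\{1,s/m\}\sum_{i\in Z}f_i(u^*)\ge\min\{1,s/m\}\,V(Z).$$

Applying (4) to $\hat Z$ and to $Z$ gives the stated bound.

For Gaussian data, consider the concave function $w\mapsto\min_uF(u,w)$. A linear solve gives its value, its gradient and the minimizer $u(w)$ exactly. Its maximum over $\mathcal W$ is $\Phi(u^*)\ge\max_iV(\{i\})$, which is at least inverse exponential in a polynomial of the input length when $\delta\ne0$. The ellipsoid method therefore finds, in polynomial time, a rational $w\in\mathcal W$ with value at least $(1-\epsilon)\Phi(u^*)$.

Run Step 2 with $u(w)$ in place of $u^*$. The point $w$ is feasible, so an optimal vertex $\tilde w$ satisfies

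$$\min_uF(u,\tilde w)=F(u(w),\tilde w)\ge F(u(w),w).$$

Return the support of $\tilde w$, which has at most $n$ elements. ∎

**Corollary 1.** Without a change, the block increments $Y_j$ are i.i.d. with $\mathbb Ee^{Y_j}=1$. Let $R_0=0$ and $R_j=(1+R_{j-1})e^{Y_j}$. Then $R_j\ge e^{W_j}$ for $j\ge1$, and $R_j-j$ is a martingale. Optional stopping gives $ARL\ge\gamma$.

After a change $\delta$, the increments of complete blocks are i.i.d. and independent of the past. Given $\delta^\star$, one reading of $Z=\hat Z(\delta^\star)$ contributes the mean

$$I(Z)-KL(P_{\delta,Z}\|P_{\delta^\star,Z}),$$

which is finite by Theorem 1. Distinct candidates give some variable different means, so $\Pr(\delta^\star=\delta)\to1$ as $\ell\to\infty$. Hence $\mathbb EY/\ell\to I(\hat Z(\delta))>0$.

From the first complete postchange block onward, $W$ dominates the partial sums of the increments. For fixed large $\ell$, the elementary renewal theorem bounds the worst-case delay by $\ell+(1+o(1))\,\ell\log\gamma/\mathbb EY$. Let $\ell$ grow slowly and apply Theorem 2. ∎

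**Moment condition for (2).** The cited bound requires $\Lambda$ to be square integrable after the change. Its negative part has an exponential tail because $\mathbb Ee^{-\Lambda}=1$. By Jensen's inequality, $\Lambda\le\mathbb E[h_0(\theta)-h(\theta)\mid X_Z]$, and the right side is square integrable.

## Appendix C. Proofs of Theorems 3 and 4

We use the following result of Bellare et al. (1993), in the form given by Arora et al. (1997). For every constant $K>1$, given a set system and an integer $q$, it is NP-hard to distinguish two cases: $q$ of the sets partition the ground set, or no collection of fewer than $Kq$ sets covers it.

**Lemma 1.** *Fix an integer $K\ge2$. Given $q$ and vectors $v_0,\dots,v_J\in\mathbb Z^k$ of norm at most an integer $H$, with $k=Kq$ and $\rho=H^{-k}$, it is NP-hard to distinguish the following cases.*

- *YES: $v_0=\sum_{j\in S}v_j$ for some $S\subseteq[J]$ with $|S|=q$.*
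- *NO: for every $S\subseteq[J]$ with $|S|<k$, the distance from $v_0$ to $\operatorname{span}\{v_j:j\in S\}$ is at least $\rho$.*

*Proof.* Let $\chi_1,\dots,\chi_J\in\{0,1\}^D$ be the incidence vectors of the sets, and let $\chi_0=\mathbf 1$. We may assume $q\le J$. We compress these vectors with a Vandermonde matrix, as in Gabizon and Raz (2008). Let $T$ be the $k\times D$ matrix with entries $T_{lj}=x^{lj}$, where $x=k!D^k+1$, and put $v_j=T\chi_j$. The bit lengths are polynomial, and a partition gives the YES case.

We claim that $T$ preserves the independence of any $s\le k$ independent zero–one vectors. Let $A$ have these vectors as columns, and let $T_s$ consist of the first $s$ rows of $T$. Regard $\det(T_sA)$ as a polynomial in $x$.

After invertible column operations, the columns of $A$ have their last nonzero entries in positions $j_1<\dots<j_s$. The term of the determinant indexed by a permutation $\pi$ then has degree $\sum_ll\,j_{\pi(l)}$, which only the identity maximizes. The polynomial is therefore nonzero. Its original coefficients are integers of absolute value at most $s!D^s$. A nonzero integer root must divide the lowest nonzero coefficient, so our $x$ is not a root. This proves the claim.

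If the sets in $S$ do not cover, then $\chi_0$ lies outside the span of their incidence vectors. When $|S|<k$, the claim shows that the same holds after applying $T$. The squared distance is a ratio of two Gram determinants. The numerator is a positive integer, and the denominator is at most $H^{2k}$. ∎

### Proof of Theorem 3

Fix a small rational $\epsilon_0\le\min\{\bar\sigma,1/10\}$. Take $K>\alpha$ large, with $K/\alpha$ and $\nu K/\alpha$ integers. From an instance of Lemma 1, set $m=k/\alpha$, $n=\nu m$, $p=n+J$ and

$$\beta_j=\frac{\epsilon_0v_j}{kH},\qquad R=\Big\lceil\frac{mq^2}{\epsilon_0^2}\Big\rceil,\qquad N=\Big\lceil\frac{4^pkH}{\epsilon_0\rho}\Big\rceil.$$

All baselines are zero. The variables are of two kinds:

- $n$ *targets*, each with loading $\beta_0$, change $1/N$ and weight $N^2$;
- $J$ *references*, with loadings $\beta_1,\dots,\beta_J$, no change and weight $RN^2$.

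Here $\sigma\le\epsilon_0/k$, so $\kappa\le e^{3\epsilon_0}$.

Let $\psi_0=b''(0)/2\ge1/8$, and define the residuals $r_i=\beta_i'u-\delta_i$. By (5), when $|r_i|\le1/N$, the score $f_i(u)$ is within a factor $e^{2/N}$ of $N_i\psi_0r_i^2$. The score also increases as $r_i$ moves away from zero in either direction.

Call $Z$ a *certificate* if it contains fewer than $k$ references and the span of their vectors $v_j$ is at distance less than $\rho$ from $v_0$. This can be checked in polynomial time, and a NO instance has no certificate.

*The optimum in the YES case.* Let $Z^*$ consist of the $q$ references in $S$ and $m-q$ targets. Fix $u$. If one of these references has $|r_j|\ge\epsilon_0/(qN)$, then its score is at least $m\psi_0e^{-2/N}$. Otherwise $|\beta_0'u|<\epsilon_0/N$, and every target has residual below $-(1-\epsilon_0)/N$. Hence

$$V(Z^*)\ge(m-q)\,\psi_0(1-\epsilon_0)^2e^{-2/N}.$$

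*Sets that are not certificates.* Let $|Z|\le n$. If $Z$ contains at least $k$ references, then $u=0$ gives $V(Z)\le(n-k)_+\psi_0e^{2/N}$. Otherwise there is a vector $u$ with

$$\beta_j'u=0\text{ for all references in }Z,\qquad \beta_0'u=\frac1N,\qquad |u|\le\frac{kH}{\epsilon_0\rho N}. \tag{10}$$

All scores in $Z$ vanish at this $u$, so $V(Z)\le16^{-p}/2$.

By (4), in the YES case every such set satisfies

$$\frac{I(Z)}{I_m^*}\le e^{7\epsilon_0}\,\frac{\max\{(n-k)_+,\ 4\cdot16^{-p}\}}{m-q}.$$

Since $q/m=\alpha/K$, this is below the threshold in (a) when $\epsilon_0$ is small and $K$ is large. When $n\le k$, it is below $2^{-p}$. An algorithm with either guarantee would therefore return a certificate exactly in the YES case. ∎

**Remark 1.** Part (a) does not depend on exponentially large weights. It holds with polynomially bounded numerators, denominators and weights unless NP ⊆ BPP.

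To see this, put $j=\lceil\epsilon_0k\rceil$ and $\rho=1/(5k)$. Draw the entries of $T$ independently and uniformly from $[Q]$, where $Q=(2J+2)^{\lceil1/\epsilon_0\rceil}$. In the NO case, fix $S$ with $|S|\le k-j$, and condition on all columns of $T$ except that of an uncovered element. The span of the references in $S$ is now fixed, and $v_0$ is uniform on a translate of $[Q]^k$.

By choosing a largest minor, write the span as a graph over at most $k-j$ coordinates, with coefficients in $[-1,1]$. An integer point within $\rho$ of the span is determined by those coordinates. Hence $v_0$ is that close with probability at most $Q^{-j}$, and the union over all $S$ has probability at most $2^{-k}$.

Repeat the proof with $N=\lceil4kH/(\epsilon_0\rho)\rceil$, allowing certificates at most $k-j$ references. The numerator in the last display becomes $n-k+j$, which suffices for small $\epsilon_0$ and large $K$.

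### Proof of Theorem 4

Take an instance of Lemma 1 and write $k_0=Kq$ for its dimension. Form $G$ groups. Each group contains one target and $J$ references as above, now with $\epsilon_0=1/10$ and $R=q^2$. It also contains one further reference with loading zero, called the *anchor*. The integer $N\ge4$ is chosen below. Set $m=G(q+2)$.

Introduce one more background coordinate $\zeta\sim N(0,1)$, so that $k=k_0+1$. Add $z_g(\zeta)$ to every natural parameter in group $g$, as follows.

| Family | $z_g(\zeta)$ | Center $\zeta_g$ | Scale $\mu$ |
|---|---|---|---|
| Poisson | $gN\zeta-g^2N^2/2$ | $gN$ | $1$ |
| Binomial | $N(\zeta-g/G)$ | $g/G$ | $1/N$ |

Let $\omega_g=b''(z_g(\zeta))$, and let $g(\zeta)$ index the center nearest to $\zeta$. With absolute implied constants,

$$\mathbb E\omega_g\asymp\mu,\qquad \mathbb E\big[\omega_g\,\mathbb I(g(\zeta)\ne g)\big]\le2\mu e^{-N/(2G)}. \tag{11}$$

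For Poisson data, this holds because $\omega_g$ is the density of $N(gN,1)$ relative to $N(0,1)$. For binomial data, substitute $s=z_g(\zeta)$ and use that $b''$ is the logistic density.

For a shift $(u_0,u)$ of $(\zeta,\theta)$, a variable in group $g$ has residual $r_i=a_gu_0+\beta_i'u-\delta_i$, where $a_g$ is the slope of $z_g$. When $|r_i|\le2$, its term in $C_Z$ lies, by (5), between constant multiples of

$$N_ir_i^2\,\omega_g\,e^{-|\beta_i'\theta|}\quad\text{and}\quad N_ir_i^2\,\omega_g\,e^{|\beta_i'\theta|}.$$

*The optimum in the YES case.* From each group, take the target, the anchor and the $q$ references in $S$. Within a group,

$$r_{\rm target}=\sum_{j\in S}r_j-(q-1)r_{\rm anchor}-1/N.$$

Thus either $|r_{\rm target}|\ge1/(2N)$, or another residual has absolute value at least $1/(4qN)$. For every shift, the group therefore costs at least a constant times $\omega_ge^{-|\theta|/k_0}$. The lower bound in (3) and the first part of (11) give $I_m^*\gtrsim G\mu$.

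*Sets with no certificate in any group.* Here certificates are defined within each group, with $k_0$ in place of $k$. Let $|Z|\le\nu m$. Call a group *full* if $Z$ contains at least $k_0$ of its references. At most $\nu m/k_0$ groups are full. Put $u_g=0$ for a full group, and otherwise let $u_g$ be the vector from (10). Choose $N$, of polynomial bit length, so that

$$N\ge\Big(\frac{k_0H}{\epsilon_0\rho}\Big)^2,\qquad pq^2N^2e^{-N/(2G)}\le1.$$

Revealing $\zeta$ cannot decrease the divergence. Given $\zeta$, apply the upper bound in (3) with the shift $u_{g(\zeta)}$ of $\theta$, and then average over $\zeta$. There are three contributions.

- The quadratic term is at most $1/N\le\mu$.
- Group $g(\zeta)$ costs nothing unless it is full, in which case only its target contributes. The mean cost is $O(\mu\nu m/k_0)$.
- In the other groups, all residuals are at most 2 in absolute value. By (11), their total mean cost is $O(\mu)$.

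In the YES case, it follows that

$$\frac{I(Z)}{I_m^*}\lesssim\frac{1+\nu m/k_0}{G}\le\frac1G+\frac{3\nu}K.$$

Also, $k/m\le K/G$. Choose the constant $K$, and then the constant $G$, so that both ratios are below $\epsilon$. An algorithm with the stated guarantee would return a certificate in some group exactly in the YES case. ∎

## Appendix D. Proof of Theorem 5

(a) Apply the decomposition (9) to $[p]$. For every $Z$, we have $V(Z)\ge\sum_{l:S_l\subseteq Z}V_l$. Since $|S_l|\le k+1$, a uniform $m$-subset contains $S_l$ with probability at least $\binom m{k+1}/\binom p{k+1}$. Take expectations and apply (4).

(b) Rescale the variables so that $N_i=1$. Then $2I(Z)=\delta_Z'\Sigma_{ZZ}^{-1}\delta_Z$, and

$$\sum_{|Z|=m}\det(\Sigma+t\delta\delta')_{ZZ}=\sum_{|Z|=m}\det\Sigma_{ZZ}\,\{1+2tI(Z)\}.$$

A sum of principal minors of a given order is invariant under orthogonal conjugation. Evaluate the left side in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$ and coordinates $\hat\delta_j$. Comparing coefficients of $t$ gives

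$$2\,\mathbb EI(Z)=\sum_j\pi_j\,\hat\delta_j^2/\lambda_j.$$

Here $\pi_j$ is the probability that $j$ belongs to an $m$-subset $S$ drawn with weight $\prod_{l\in S}\lambda_l$. This is a standard type of identity for determinantal sampling; see Dereziński and Warmuth (2018) and Mutný et al. (2020).

Swapping two indices shows that $\lambda_j\ge\lambda_l$ implies $\pi_j\ge\pi_l$. At least $p-k$ eigenvalues equal the minimum value 1. Therefore

$$m=\sum_j\pi_j\le k+(p-k)\min_j\pi_j.$$

Since $2I([p])=\sum_j\hat\delta_j^2/\lambda_j$, part (b) follows.

(c) Take $N_i=1$ and $B=RB_0$, and let $R\to\infty$.

For uniform sampling, let $B_0$ have exactly $k+1$ nonzero rows, any $k$ of which are independent. Let $\delta\ne0$ be supported on these rows, with $B_0'\delta=0$. Then $I(Z)=|\delta|^2/2$ if $Z$ contains all $k+1$ rows, and $I(Z)\to0$ otherwise. This matches (a).

For an arbitrary distribution, let every $k$ rows of $B_0$ be independent. Summing $2I(Z)$ over the $p$ changes $\delta=e_1,\dots,e_p$ gives $\operatorname{tr}\Sigma_{ZZ}^{-1}$. This trace tends to $m-k$ for every $m$-subset and to $p-k$ for $Z=[p]$. Hence every distribution has efficiency at most $(m-k)/(p-k)+o(1)$. ∎
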